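# PROJECTED QUASI-NEWTON FOR BOX CONSTRAINTS: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Sra, and Dhillon [*SIAM J. Sci. Comput.*, 32 (2010), pp. 3548–3563] state that all limit points of their projected quasi-Newton method are stationary. We show that this statement is false, already for strictly convex quadratics in two variables, and we prove a corrected statement by a short counting argument. We keep their assumptions: a strictly convex $C^2$ objective, a compact box, and scaling matrices whose free blocks have eigenvalues in $[m,M]\subset(0,\infty)$. The unchanged method converges if its Armijo parameters satisfy an explicit inequality depending on $M/m$. This inequality is sharp when $m<M$ and the initial BFGS matrix is arbitrary. The method converges for all Armijo parameters if its line search also tries the breakpoints of the projection arc.

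**Key words.** Box constraints, projected quasi-Newton methods, Armijo rule, jamming, global convergence

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\Omega}\ f(x),\qquad \Omega=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1.1}$$

where $\Omega$ is compact and $f$ is strictly convex and of class $C^2$. Its only stationary point is the minimizer $x^*$.

Kim, Sra, and Dhillon [6] proposed a projected quasi-Newton method (PQN) for (1.1), in a BFGS and a limited-memory version. Their main result [6, Theorem 3.3] asserts that every limit point of the iterates is stationary, provided that the free blocks of the scaling matrices have eigenvalues in a fixed interval $[m,M]$ with $m>0$. Any backtracking factor $\sigma\in(0,1)$ and any descent parameter $\tau\in(0,1)$ are allowed.

**In this generality the theorem is false, so it cannot be proved as stated.** Backtracking can stop just short of a bound at every iteration, and the iterates then stall. Under the assumptions of [6], we prove its conclusion in each of two cases.

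- **(A)** The algorithm is unchanged, and
$$K(1-\sigma)<1-\tau,\qquad\text{where}\quad K=\frac{(\sqrt m+\sqrt M)^2}{4\sqrt{mM}}.\tag{1.2}$$
- **(B)** The parameters are arbitrary, and the line search also tries the at most $n$ step-sizes at which a variable meets a bound.

For $m<M$, with the arbitrary initial BFGS matrix that [6] permits, we give a counterexample whenever (1.2) fails. In that setting, (A) therefore covers exactly the parameters for which the published theorem is true.

One argument handles both cases. A short step must drive to its bound a variable whose partial derivative is large. That variable stays there until the gradient changes appreciably. Since there are only $n$ variables, any $n+1$ consecutive iterations must make progress. The gradient-related condition and the nested subsequences of [6] are not needed, and we use none of that paper's lemmas.

Stalling near a constraint, or *jamming*, is a classical phenomenon [10]. McCormick [8] prevented it for steepest descent by minimizing along the bent path. Bertsekas [1] warned of it for scaled steps that use the exact binding set, and enlarged that set by nearly active variables. The analyses in [3, 4, 11] also use enlarged sets. Of these, Ferry, Gill, Wong, and Zhang [3] are closest to (B): they use the same descent test, and their search can stop at a breakpoint. Gong and Ye [5] modified the related orthant-wise method after its convergence proof was found to be flawed. Our analysis keeps the exact index sets of [6]. Counting the variables that reach a bound is an old idea from active-set methods, e.g., [7]. We know of no earlier counterexample to [6, Theorem 3.3] and no earlier appearance of (1.2).

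Section 2 recalls the method, and §3 contains the convergence proof. The counterexamples are in §4, and §5 closes with some remarks.

## 2. Algorithms and Theory

Write $g^k=\nabla f(x^k)$ and $t^+=\max\{t,0\}$. Let $D$ be the Euclidean diameter of $\Omega$, and choose $L>0$ with $\nabla^2f\preceq LI$ on $\Omega$. We drop the index $k$ when discussing a single iteration.

### 2.1. Overview of the method

An iteration starts from a point $x\in\Omega$ and a symmetric positive-definite matrix $S$. The *binding set* is

$$I_1=\{i:\ x_i=l_i,\ g_i>0\}\cup\{i:\ x_i=u_i,\ g_i<0\}.$$

Let $\bar S$ be $S$ with the rows and columns in $I_1$ set to zero, and put

$$I_2=\{i:\ x_i=l_i,\ [\bar Sg]_i>0\}\cup\{i:\ x_i=u_i,\ [\bar Sg]_i<0\}.$$

These two sets are disjoint. Variables in $I_1\cup I_2$ are *fixed*, and the others are *free*. Let $\hat S$ be $S$ with the fixed rows and columns set to zero, and define

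$$d=-\hat Sg,\qquad q=g^T\hat Sg,\qquad x(\alpha)=\mathcal P_\Omega(x+\alpha d),\tag{2.1}$$

where $\mathcal P_\Omega$ is the projection onto $\Omega$. The next iterate is $x^{k+1}=x^k(\alpha^k)$.

The algorithm of [6] also resets $\bar S$ to the identity when $q=0$. Lemma 3.1 shows that this happens only at $x^*$, where the method stops.

### 2.2. Implementation details

**2.2.1. Line Search.** The *breakpoint* $b_i$ equals $(u_i-x_i)/d_i$ if $d_i>0$, equals $(l_i-x_i)/d_i$ if $d_i<0$, and is $\infty$ if $d_i=0$. Thus

$$x(\alpha)_i=x_i+\min\{\alpha,b_i\}\,d_i.\tag{2.2}$$

Fix $\gamma>0$ and $\sigma,\tau\in(0,1)$. Trial steps are examined in decreasing order, and $\alpha^k$ is the first one to pass the test

$$f(x)-f(x(\alpha))\ \ge\ \tau\alpha q.\tag{2.3}$$

We consider two sets of trial steps.

- **Rule A** (the rule of [6]): $\gamma,\gamma\sigma,\gamma\sigma^2,\dots$
- **Rule B**: the same steps, together with the breakpoints in $(0,\gamma)$.

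**2.2.2. Gradient Scaling.** Let $B^k=(S^k)^{-1}$, $s=x^{k+1}-x^k$, and $y=g^{k+1}-g^k$. PQN-BFGS starts from any positive-definite $S^0$, by default $I$, and applies the update

$$B\ \longmapsto\ B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{2.4}$$

PQN-LBFGS starts from $S^0=I$ and uses the standard limited-memory update. It applies (2.4) for a bounded number of the most recent pairs, beginning with the matrix $(\|y\|^2/s^Ty)I$ of the latest pair. Strict convexity gives $s^Ty>0$ for $s\ne0$, so both versions preserve positive definiteness. Both satisfy the secant equation $S^{k+1}y=s$.

We need one standard estimate, which goes back to Powell [9]. Since $y=Gs$ for an averaged Hessian $0\preceq G\preceq LI$, we have $\|y\|^2\le L\,s^Ty$. Each update (2.4) therefore increases $B$ by at most $LI$. With $C=\max\{L,\|B^0\|\}$, both versions satisfy

$$S^k\succeq\frac{1}{C(k+1)}\,I.\tag{2.5}$$

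In [6] the updates are said to be made with respect to $I_1^k$, which we read as forming $\bar S^k$ from $S^k$. One may also zero the entries of $y$ in $I_1^k$ without affecting our results. Indeed, $s$ vanishes there, so $s^Ty$ is unchanged and (2.5) persists.

## 3. Convergence

Let $w_i=-g_id_i$ be the share of variable $i$ in the predicted descent, so that $\sum_iw_i=q$. The Taylor bound $f(x+s)\le f(x)+g^Ts+\frac L2\|s\|^2$ (see [2]) and (2.2) give, for every $\beta>0$,

$$\frac{f(x)-f(x(\beta))}{\beta}\ \ge\ q-\sum_i\Big(1-\frac{b_i}{\beta}\Big)^{+}w_i-\frac{L\beta}{2}\|d\|^2.\tag{3.1}$$

We first check that the method descends. The sign observation at the end of the proof is due to Bertsekas [1].

**LEMMA 3.1 (Descent).** *At iteration $k$,*

$$\big(f(x^k)-f(x^*)\big)^2\le CD^2(k+1)\,q_k.\tag{3.2}$$

*If $x^k\neq x^*$, then $q_k>0$ and all sufficiently small steps pass (2.3).*

*Proof.* Let $\bar g$ be $g$ with its entries in $I_1$ set to zero. For $i\in I_1$ we have $g_i(x_i-x_i^*)\le0$. Hence, by convexity,

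$$f(x)-f(x^*)\le g^T(x-x^*)\le D\|\bar g\|.$$

Let $z$ agree with $g$ on $I_2$ and vanish elsewhere. An index $i\in I_2$ is not binding, so $g_i[\bar Sg]_i\le0$. Thus $z^T\bar Sg\le0$, and

$$q=(g-z)^T\bar S(g-z)\ \ge\ g^T\bar Sg=\bar g^TS\bar g.$$

These two displays and (2.5) give (3.2).

If $b_i=0$, then $i$ is not binding and $d_i$ points out of the box, so $w_i\le0$. The sum in (3.1) is therefore nonpositive once $\beta$ is below all positive breakpoints. Since $q>0$ and $\tau<1$, small steps pass. □

The following hypothesis is Assumption 1 of [6].

**ASSUMPTION 1.** *There are constants $0<m\le M<\infty$ such that, for every $k$, the principal submatrix $T^k$ of $S^k$ on the free variables satisfies $mI\preceq T^k\preceq MI$.*

It has two consequences, the second of which is needed only for Rule A:

$$\|d\|^2\le Mq,\qquad \sum_iw_i^+\le Kq.\tag{3.3}$$

The first follows from $T^2\preceq MT$. For the second we use $(T-mI)(MI-T)\succeq0$, as in the usual proof of the Kantorovich inequality. With $g_F$ the free part of $g$, it gives

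$$2\sqrt{mM}\sum_i|w_i|\ \le\ \|d\|^2+mM\|g_F\|^2\ \le\ (m+M)q.$$

Now substitute this into $\sum_iw_i^+=\frac12(q+\sum_i|w_i|)$.

Define

$$\eta=\begin{cases}1-\tau-K(1-\sigma)&\text{for Rule A},\\ 1-\tau&\text{for Rule B},\end{cases}\qquad c=\min\Big\{\gamma,\ \frac{\sigma\eta}{2nLM}\Big\}.$$

**LEMMA 3.2 (Short steps reach a bound).** *Suppose that Assumption 1 holds, $\eta>0$, $x^k\ne x^*$, and $\alpha^k<c$. Then some variable $i$ that is free at iteration $k$ satisfies*

$$|g_i^k|\ge\frac{\eta}{2n}\sqrt{\frac{q_k}{M}},\qquad x_i^{k+1}=\begin{cases}l_i&\text{if }g^k_i>0,\\ u_i&\text{if }g_i^k<0.\end{cases}$$

*Proof.* Since $\alpha=\alpha^k<\gamma$, the search rejected a step $\beta\le\alpha/\sigma$ immediately before trying $\alpha$. By (3.3), $L\beta\|d\|^2\le\eta q$. Hence (3.1) and the failure of (2.3) give

$$\sum_i(1-b_i/\beta)^+w_i>(1-\tau-\eta/2)\,q.$$

The terms with $b_i>\alpha$ total at most $(1-\tau-\eta)q$. Under Rule A this follows from (3.3), because their coefficients are at most $1-\sigma$. Under Rule B they vanish, because no breakpoint lies in $(\alpha,\beta)$.

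So some $i$ with $b_i\le\alpha$ has $w_i>\eta q/(2n)$. This variable is free, $d_i$ has the sign of $-g_i$, and the step takes it to the corresponding bound. Finally, $|g_i|\ge w_i/\|d\|\ge w_i/\sqrt{Mq}$. □

**THEOREM 3.3 (Convergence).** *Let PQN-BFGS or PQN-LBFGS be applied to (1.1), and let Assumption 1 hold. Suppose that either Rule A is used and (1.2) holds, or Rule B is used. Then $x^k\to x^*$. In particular, every limit point is stationary.*

*Proof.* In both cases $\eta>0$. We may assume that no iterate equals $x^*$. We claim that every block $J$ of $n+1$ consecutive iterations satisfies

$$\sum_{j\in J}\alpha^jq_j\ \ge\ c\,\delta,\qquad\text{where }\delta=\min_{j\in J}q_j.\tag{3.4}$$

Suppose not. Then $\alpha^j<c$ for all $j\in J$. Moreover, by (3.3), any two gradients in the block differ in norm by at most

$$L\sum_{j\in J}\alpha^j\sqrt{Mq_j}\ \le\ L\sqrt{\frac M\delta}\sum_{j\in J}\alpha^jq_j\ <\ Lc\sqrt{M\delta}\ \le\ \frac{\eta}{2n}\sqrt{\frac\delta M}.$$

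At each $j\in J$, Lemma 3.2 supplies a free variable that is taken to a bound. By the last display, its partial derivative keeps its sign throughout the block. The variable is therefore binding, and does not move, at all later iterations of the block. So the $n+1$ variables supplied are distinct, which is impossible. This proves (3.4).

Let $\Delta\ge0$ be the limit of the decreasing sequence $f(x^k)-f(x^*)$. Split the iterations into successive blocks of length $n+1$. By (2.3), (3.4), and (3.2), the $t$-th block lowers $f$ by at least

$$\frac{\tau c\,\Delta^2}{CD^2(n+1)}\cdot\frac1t.$$

Since $f$ is bounded below on $\Omega$ and $\sum 1/t$ diverges, $\Delta=0$. Compactness and the uniqueness of $x^*$ give $x^k\to x^*$. □

## 4. Counterexamples

We now show that Rule A needs a restriction such as (1.2). Nothing in this section is used in §3.

### 4.1. Jamming on a quadratic

All our examples have the form

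$$f(x)=\tfrac12x^THx,\qquad\Omega=[1,R]\times[-R,R],$$

with $H$ positive definite. Let $v=(1,v_2)$ satisfy $0<|v_2|\le1$ and $Hv=h(1,e)$, where $h>0$ and $e\ne0$. Put $\omega=1+ev_2$, so that $v^THv=h\omega$. For $R>1$ the point $v$ is *not stationary*, because its second coordinate is strictly between its bounds and $\partial_2f(v)\ne0$.

**LEMMA 4.1 (Jamming).** *Let $\mu>0$ and $R>2+2\gamma\max\{1,\mu\}$, and suppose that*

$$1-\sigma\ \ge\ (1-\tau)\,\omega.\tag{4.1}$$

*Then there is $\rho_0\in(1,2]$ with the following property. If either version of PQN with Rule A is at $x=\rho_0v$ with direction $d=-\mu x$, then its iterates converge to $v$, and Assumption 1 holds for some $m,M$.*

*Proof.* Consider a point $x=\rho v$ with $1<\rho\le2$, and the direction $-\mu x$ or $-x$. The point is interior, so all variables are free. The trial points are $\mathcal P_\Omega((1-\beta)x)$, where $\beta$ runs through the grid $\{\mu\gamma\sigma^t\}_{t\ge0}$ or $\{\gamma\sigma^t\}_{t\ge0}$, respectively. The test (2.3) asks for a decrease of at least $\tau\beta\,x^THx=\tau\beta h\rho^2\omega$. Only the bound $x_1\ge1$ can be reached, and this happens at $\beta=b:=1-1/\rho$.

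If $\beta\le\min\{b,1-\tau\}$, the decrease is $(\beta-\beta^2/2)\,x^THx$, so the trial passes.

For any trial, the displacement is $s=-\rho(\min\{\beta,b\},\,\beta v_2)$. With $\nu=\lambda_{\min}(H)v_2^2/(2h)>0$, the decrease is

$$-g^Ts-\tfrac12s^THs\ \le\ h\rho^2\big(b+(\omega-1)\beta-\nu\beta^2\big).$$

By (4.1), a trial can therefore pass only if $b\ge\sigma\beta+\nu\beta^2$.

It follows that the search selects the grid value $a$ whenever

$$a\le1-\tau\qquad\text{and}\qquad a<b\le a+\nu a^2.\tag{4.2}$$

Indeed, $a$ passes, while each earlier trial has $\beta\ge a/\sigma$ and hence $\sigma\beta+\nu\beta^2>b$.

Choose $a_0$ from the first grid and $a_1,a_2,\dots$ from the second, such that

$$a_0\le\min\{\tfrac14,1-\tau\},\qquad a_{k+1}\le\tfrac12\min\{a_k,\nu a_k^2\}.$$

Set $\rho_k=\prod_{j\ge k}(1-a_j)^{-1}$. Since $\sum_ja_j\le\frac12$, we have $1<\rho_k\le2$ and $\rho_k\to1$. Moreover,

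$$a_k<1-1/\rho_k\le\sum_{j\ge k}a_j\le a_k+\nu a_k^2,$$

so (4.2) holds for $\rho=\rho_k$ and $a=a_k$.

The first step thus leads from $\rho_0v$ to $(1-a_0)\rho_0v=\rho_1v$. After any step parallel to $v$, the secant equation gives $SHv=v$, so the next direction is $-x$. By induction the iterates are $\rho_kv$, and they converge to $v$.

Finally, rescaling a pair $(s,y)$ does not affect either version, and (2.4) leaves $B$ unchanged when $Bs=y$. All pairs along this run are multiples of $(v,Hv)$, so the scaling matrices are eventually constant. They are positive definite, so Assumption 1 holds. □

**An explicit instance.** Take $f(x)=\frac12\|x\|^2$ on $[1,5]\times[-5,5]$, with $S^0=I$, $\gamma=1$, $\sigma=\frac12$, and $\tau=\frac34$. Let

$$a_0=\tfrac14,\qquad a_{k+1}=\tfrac14a_k^2,\qquad x^0=\prod_{j\ge0}(1-a_j)^{-1}\,(1,1).$$

The construction above applies with $v=(1,1)$, $\omega=2$, $\nu=\frac12$, and $\mu=1$. Since $y=s$ at every step, both versions keep $S^k=I$. All hypotheses of [6, Theorem 3.3] hold, yet $x^k\to(1,1)$, whereas $x^*=(1,0)$.

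### 4.2. Sharpness and the default initialization

The failure is not confined to large $\tau$.

**THEOREM 4.2 (Failure of Rule A).** *Let $\gamma>0$ and $\sigma,\tau\in(0,1)$. In each case below, there are a strictly convex quadratic, a compact box in $\mathbb R^2$, and a starting point from which the method with Rule A converges to a nonstationary point.*

1. *The constants $0<m<M$ violate (1.2), and the method is PQN-BFGS with a suitable $S^0$. The run satisfies Assumption 1 with these constants.*
2. *We have $\tau\le\frac12$, and the method is either version with $S^0=I$. The run satisfies Assumption 1 with some constants.*

*Proof.* For $0<r<1$ and $h>0$, let

$$H=\frac{h}{1-r^2}\begin{pmatrix}1+r^2&2r\\2r&1+r^2\end{pmatrix},\qquad v=(1,-r).$$

Then $Hv=h(1,r)$ and $\omega=1-r^2$. The eigenvalues of $H$ are $h\frac{1+r}{1-r}$ and $h\frac{1-r}{1+r}$.

*Case 1.* Take $r=(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$ and $h=1/\sqrt{mM}$. Then $\omega=1/K$, so (4.1) is the negation of (1.2). The matrix $S^0=H^{-1}$ has eigenvalues $m$ and $M$, and (2.4) never changes it. Apply Lemma 4.1 with $\mu=1$ and $x^0=\rho_0v$.

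*Case 2.* Take $r=\sqrt\sigma$, so that (4.1) holds, and put

$$h=\frac{1+r^2}{\gamma(1-r^2)},\qquad p=\frac{1+r^2}{2r}\,(r,-1).$$

Using $H(r,-1)=-h(r,1)$, one checks that

$$p^THv=0,\qquad\gamma H(v+p)=p.$$

Start at $x^0=\rho(v+p)$ with $1<\rho\le2$. All such points are interior when $R$ is large. The first trial point is $x^0-\gamma g^0=\rho v$. It lowers $f$ by $\frac12\rho^2p^THp=\frac12\gamma q_0$, so it is accepted.

The matrix $S^1$ is built from a multiple of the pair $(p,Hp)$, so it depends on neither $\rho$ nor $R$. The secant equation gives $(Hp)^TS^1Hv=p^THv=0$. In the plane, the vectors orthogonal to $Hp$ are the multiples of $v$. Hence $S^1Hv=\mu v$, where $\mu>0$ by positive definiteness. Thus $d^1=-\mu x^1$. Now take $R$ large enough for Lemma 4.1, and set $\rho=\rho_0$. □

For example, $M/m\ge34$ gives $K>2$. With the common choice $\sigma=\frac12$, condition (1.2) then fails for every $\tau$.

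The examples also locate the error in [6]. Its proof removes the projection from the last rejected trial step once the step-sizes are small, appealing to equation (3.2) of that paper. But the range of steps for which the projection is inactive depends on $k$ and can shrink to zero. In Lemma 4.1, the projection is active at every rejected trial of every sufficiently late iteration.

## 5. Discussion and Future work

Fix $0<m<M$ and allow any initial BFGS matrix, as [6] does. Theorems 3.3 and 4.2 then show that the published convergence statement holds for all instances of (1.1) if and only if $K(1-\sigma)<1-\tau$.

The ratio $M/m$ is seldom known in advance, and Rule B removes the need to know it. Under Assumption 1 it gives convergence for all line-search parameters while keeping the index sets, directions, and descent test of [6]. It costs at most $n$ additional trial steps per iteration.

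Our counterexamples use specially chosen starting points and exact arithmetic, so they do not conflict with the numerical results of [6]. We leave open whether Rule A converges from almost every starting point when (1.2) fails.

## References

[1] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[2] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[3] M. W. Ferry, P. E. Gill, E. Wong, and M. Zhang, *Projected-search methods for bound-constrained optimization*, arXiv:2110.08359, 2021.

[4] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

[5] P. Gong and J. Ye, *A modified orthant-wise limited memory quasi-Newton method with convergence analysis*, in Proc. 32nd International Conference on Machine Learning, PMLR 37, 2015, pp. 276–284.

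[6] D. Kim, S. Sra, and I. S. Dhillon, *Tackling box-constrained optimization via a new projected quasi-Newton approach*, SIAM J. Sci. Comput., 32 (2010), pp. 3548–3563.

[7] C. L. Lawson and R. J. Hanson, *Solving Least Squares Problems*, Prentice–Hall, 1974.

[8] G. P. McCormick, *Anti-zig-zagging by bending*, Management Science, 15 (1969), pp. 315–320.

[9] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM–AMS Proc. 9, 1976, pp. 53–72.

[10] P. Wolfe, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., 16 (1972), pp. 407–411.

[11] H. Wu and Y. Xie, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.
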